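\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Weak Closed-Loop Solvability of Stochastic Linear-Quadratic Problems:
A Counterexample and a Direct Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
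Sun, Wang and Yong stated in 2018 that a stochastic linear-quadratic problem on $[0,T]$ with
deterministic coefficients has an optimal control for every initial pair if and only if it has an
optimal feedback strategy that is locally square-integrable on $[0,T)$. A scalar example shows that
this statement is false. The equivalence holds, under the same assumptions, once local square
integrability is dropped, as it is in the definition adopted in a later version of their paper. We
give a short proof of this corrected equivalence that uses no Riccati equation, no backward
equation and no perturbation: the feedback is read off from the optimal controls of least norm. It
is locally square-integrable on each member of a countable partition of $[0,T)$ into half-open
intervals, and there it is the local $L^2$ limit of the perturbed Riccati feedbacks. We also
determine exactly which problems satisfy the 2018 conclusion.

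\medskip
\noindent{\bf Keywords.} stochastic linear-quadratic control, weak closed-loop strategy,
least-norm optimal control, principle of optimality.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N35, 93E20.

\section{Introduction}

Fix a horizon $T>0$ and a one-dimensional Brownian motion $W$ on a complete probability space, with
augmented natural filtration $\bF=\{\cF_t\}_{t\ge0}$. For $t\in[0,T)$, a \emph{control} is an
element of the Hilbert space $\cU[t,T]$ of $\R^m$-valued progressively measurable processes $u$
with $\|u\|^2=\E\int_t^T|u(s)|^2ds<\infty$. Its \emph{state} from the initial pair $(t,x)$ is the
$\R^n$-valued solution of
\begin{equation}\label{state}
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW(s),\qquad X(t)=x,
\end{equation}
and its \emph{cost} is
\begin{equation}\label{cost}
\begin{aligned}
J(t,x;u)=\E\Big\{&\langle GX(T),X(T)\rangle+2\langle g,X(T)\rangle\\
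&+\int_t^T\big[\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle
+2\langle q,X\rangle+2\langle\rho,u\rangle\big]ds\Big\}.
\end{aligned}
\end{equation}
The matrices $A,B,C,D,G,Q,S,R$ are deterministic, while $b,\sigma,g,q,\rho$ may be random. All
results below assume the integrability conditions (A1)--(A2) of Section~\ref{sec:pre}. No sign
condition is placed on the weights.

\medskip
\noindent{\bf Problem (SLQ).} Given $(t,x)\in[0,T)\times\R^n$, minimize $J(t,x;u)$ over
$u\in\cU[t,T]$.
\medskip

The problem is \emph{open-loop solvable} if a minimizer exists for every $(t,x)$. Setting
$b,\sigma,g,q,\rho$ to zero gives the homogeneous Problem (SLQ)$^0$, with cost $J^0$.

Since Wonham \cite{Wonham}, optimal feedbacks for such problems have usually been obtained from
Riccati equations; see Chen--Li--Zhou \cite{CLZ} for indefinite weights. Sun--Yong \cite{SY} and
Sun--Li--Yong \cite{SLY} showed that an open-loop solvable problem need not have an optimal feedback
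$u=\Theta X+v$ with $\Theta$ deterministic and $(\Theta,v)$ square-integrable on $[0,T]$.
Sun--Wang--Yong \cite{SWY} therefore introduced \emph{weak} closed-loop strategies, which need be
square-integrable only on each $[t,T']$ with $T'<T$. Their main theorem \cite[Theorem 4.4]{SWY}
asserts that every open-loop solvable problem has an optimal strategy of this kind, namely the local
$L^2$ limit of the Riccati feedbacks $(\Theta_\e,v_\e)$ for the costs $J+\e\|u\|^2$. Their
perturbation method was later applied to regime-switching, mean-field and partially observed problems
\cite{WLX,SW,LWXZ}.

As stated in \cite{SWY}, however, the theorem is false.

\begin{example}\label{ex:counter}
Let $n=m=1$, $T=2$, and
\[
dX(s)=\mathbf 1_{[0,1)}(s)u(s)\,ds,\qquad J(t,x;u)=\E|X(2)|^2 .
\]
For $t<1$ the constant control $-x/(1-t)$ has cost zero, and for $t\ge1$ all controls have the same
cost. So the problem is open-loop solvable. Let $(\Theta,v)$ be any strategy that is
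square-integrable on $[0,1]$, and let $X^x$ be its closed-loop state from $(0,x)$. Then
\[
X^1(2)-X^0(2)=\exp\int_0^1\Theta(s)\,ds\ne0 .
\]
Optimality would force both terminal states to vanish. Hence no optimal strategy on $[0,2)$ is
locally square-integrable.
\end{example}

The faulty step is in the proof of \cite[Proposition 4.2]{SWY}. Convergence of $\Theta_\e$ is shown
there on intervals $[t,t+\Delta_t]$, and a finite subcover of $[0,T']$ is then extracted. Such
one-sided intervals need not admit a finite subcover. In Example~\ref{ex:counter},
$\Theta_\e(s)=-1/(\e+1-s)$ on $[0,1)$, which is unbounded in $L^2(0,1)$.

The statement must therefore change. A later version \cite{WSY} of the paper asks only that
$(\Theta,v)$ be measurable and produce square-integrable controls, and we use this wider class
(Definition~\ref{def:weak}). For every open-loop solvable problem we prove the following.
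\begin{enumerate}[(a)]
\item A single pair $(\Theta^*,v^*)$ is a weak closed-loop optimal strategy, in the wider sense, on
every $[t,T)$. Its closed-loop system is uniquely solvable, and it is locally square-integrable on
each interval of a countable partition of $[0,T)$ (Theorem~\ref{thm:main}).
\item On each of these intervals, $(\Theta_\e,v_\e)\to(\Theta^*,v^*)$ locally in $L^2$
(Proposition~\ref{prop:limit}).
\item The original conclusion holds if and only if the least-norm optimal controls of Problem
(SLQ)$^0$ are bounded locally uniformly in the initial time (Theorem~\ref{thm:criterion}).
\end{enumerate}
Thus we recover the whole of \cite[Theorem 4.4]{SWY} for every problem for which it is true.

The proof of (a) rests on one observation: cost and squared norm are both additive in time, so the
optimal control of least norm obeys the principle of optimality. Beyond elementary Hilbert space
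theory, we need only well-posedness of linear SDEs and martingale convergence. This replaces the
solvability theorem for indefinite Riccati equations, the backward SDE, the weak compactness
argument and the three limit passages of \cite[Section 4]{SWY}. Riccati equations enter only through
(b), whose statement refers to them.

Several ingredients are borrowed. The quotient of mean control by mean state, the subtraction of two
solutions, and the formula $v=u-\Theta X$ all appear in \cite[Section 4]{SWY}, applied to the
perturbed problems. Recovering a feedback from a matrix of optimal trajectories is classical. See
Tang \cite{Tang} and Sun--Xiong--Yong \cite{SXY} for uniformly convex problems with random
coefficients; the latter also uses the principle of optimality with random initial states. Of
\cite{WSY} we have seen only Sections 1--3, which retain the Riccati and perturbation approach. We
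claim no priority for the wider definition or for the statement of the corrected equivalence.

Section~\ref{sec:pre} fixes assumptions and definitions, and Section~\ref{sec:min} studies
least-norm optimal controls. Section~\ref{sec:weak} proves (a)--(c). Section~\ref{sec:ex} carries out
the construction for a problem with infinitely many singular times.

\section{Preliminaries}\label{sec:pre}

We keep the assumptions of \cite{SWY}. Time integrability refers to $(0,T)$, and
$b,\sigma,q,\rho$ are progressively measurable.
\begin{description}
\item[(A1)] $A\in L^1$, $B,C\in L^2$, $D\in L^\infty$, and
$\E\big[(\int_0^T|b|\,ds)^2+\int_0^T|\sigma|^2ds\big]<\infty$.
\item[(A2)] $G,Q,R$ are symmetric, $Q\in L^1$, $S\in L^2$, $R\in L^\infty$, $g$ is
$\cF_T$-measurable, and $\E\big[|g|^2+(\int_0^T|q|\,ds)^2+\int_0^T|\rho|^2ds\big]<\infty$.
\end{description}
We also use \eqref{state} and \eqref{cost} with a random initial state $\xi\in L^2_{\cF_t}$, the
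space of square-integrable $\cF_t$-measurable vectors in $\R^n$. Open-loop solvability always refers
to deterministic initial states only.

\begin{lemma}\label{lem:sde}
Under {\rm(A1)}, equation \eqref{state} has a unique continuous adapted solution for every
$\xi\in L^2_{\cF_t}$ and $u\in\cU[t,T]$. With a constant $K$ depending only on $A,B,C,D$ and $T$,
\[
\E\sup_{t\le s\le T}|X(s)|^2\le
K\,\E\Big[|\xi|^2+\Big(\int_t^T|b|\,ds\Big)^2+\int_t^T\big(|\sigma|^2+|u|^2\big)ds\Big].
\]
\end{lemma}

This is the standard estimate \cite[Proposition 2.1]{SY}; for random $\xi$, apply it to $X-\xi$. It
also covers the coefficients $A+B\Theta$ and $C+D\Theta$ on any interval where the deterministic
function $\Theta$ is square-integrable.

By Lemma~\ref{lem:sde} and (A2), the cost is a continuous quadratic function of $(\xi,u)$. So
\begin{equation}\label{quadratic}
J(t,\xi;u)=\langle M_tu,u\rangle+2\langle L_t\xi+\ell_t,u\rangle+J(t,\xi;0),
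\end{equation}
where $M_t$ is a bounded self-adjoint operator on $\cU[t,T]$, $L_t$ is bounded and linear, and
$\ell_t\in\cU[t,T]$. The cost $J^0$ has the same form, with the same $M_t,L_t$ and with $\ell_t=0$.

\begin{definition}\label{def:weak}
Let $\Theta:[t,T)\to\R^{m\times n}$ be deterministic and measurable, and let $v$ be an
$\R^m$-valued progressively measurable process.
\begin{enumerate}[(i)]
\item The pair $(\Theta,v)$ is a \emph{weak closed-loop strategy} on $[t,T)$ if, for each
$x\in\R^n$, exactly one $u\in\cU[t,T]$ satisfies $u=\Theta X+v$, where $X$ is the state of $u$ from
$(t,x)$. This $u$ is the \emph{outcome}.
\item The strategy is \emph{optimal} if its outcome minimizes $J(t,x;\cdot)$ for every $x$. Problem
(SLQ) is \emph{weakly closed-loop solvable} if an optimal strategy exists on every $[t,T)$.
\item The pair is \emph{square-integrable} on $[s,s']$ if
$\E\int_s^{s'}(|\Theta|^2+|v|^2)\,dr<\infty$. It is \emph{locally square-integrable} on an interval
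if this holds on every compact subinterval.
\end{enumerate}
\end{definition}

Part (i) is \cite[Definition 2.5]{WSY} with uniqueness made explicit. The strategies of
\cite[Definition 2.5]{SWY} are those that are also locally square-integrable on $[t,T)$. Both papers
define optimality by comparison with other strategies. This agrees with (ii), because every control
$u$ is the outcome of $(0,u)$.

The next result, from \cite{SLY}, defines the approximations used in \cite{SWY}. It plays no part in
the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:riccati}
Assume {\rm(A1)--(A2)} and $M_0\ge0$, and let $\e>0$. There is a unique continuous symmetric
solution $P$ of
\begin{gather*}
\dot P+PA+A^\top P+C^\top PC+Q=\Theta_\e^\top\Sigma\Theta_\e,\qquad P(T)=G,\\
\Sigma=R+\e I+D^\top PD,\qquad \Theta_\e=-\Sigma^{-1}(B^\top P+D^\top PC+S),
\end{gather*}
with $\Sigma$ uniformly positive definite. Let $(\eta,\zeta)$ be the adapted solution of
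\[
d\eta=-\big[(A+B\Theta_\e)^\top\eta+(C+D\Theta_\e)^\top(\zeta+P\sigma)
+\Theta_\e^\top\rho+Pb+q\big]ds+\zeta\,dW,\quad \eta(T)=g,
\]
and put $v_\e=-\Sigma^{-1}(B^\top\eta+D^\top\zeta+D^\top P\sigma+\rho)$. Then $(\Theta_\e,v_\e)$ is
square-integrable on $[0,T]$, and its outcome from any $(t,x)$ is the unique minimizer of
$J(t,x;u)+\e\|u\|^2$.
\end{theorem}

\section{A Least-Norm Approach to Open-Loop Solvability}\label{sec:min}

Suppose that Problem (SLQ) is open-loop solvable. By \eqref{quadratic}, $M_t\ge0$ for every $t$, and
the optimal controls at $(t,\xi)$ are the solutions of $M_tu+L_t\xi+\ell_t=0$. If there are any,
exactly one has least norm. We call it the \emph{minimal control}, and together with its state it
forms the \emph{minimal pair} $(X,u)$. It is characterized by
\begin{equation}\label{minimal}
M_tu+L_t\xi+\ell_t=0,\qquad u\perp\ker M_t .
\end{equation}
The same holds for Problem (SLQ)$^0$, with $\ell_t=0$.

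\begin{lemma}\label{lem:bellman}
Assume {\rm(A1)--(A2)} and that Problem {\rm(SLQ)} is open-loop solvable.
\begin{enumerate}[\rm(i)]
\item The difference of minimal pairs of Problem {\rm(SLQ)} at $(t,\xi)$ and $(t,\xi')$ is a minimal
pair of Problem {\rm(SLQ)}$^0$ at $(t,\xi-\xi')$.
\item For either problem, if $(X,u)$ is minimal at $(t,\xi)$ and $t\le s<T$, then its restriction to
$[s,T]$ is minimal at $(s,X(s))$.
\end{enumerate}
Both statements also hold with ``optimal'' in place of ``minimal''.
\end{lemma}

\begin{proof}
For (i), subtract in \eqref{state} and \eqref{minimal}. For (ii), replace $u$ on $[s,T]$ by any
$w\in\cU[s,T]$. The cost changes by $J(s,X(s);w)-J(s,X(s);u|_{[s,T]})$, and the squared norm changes
by $\|w\|^2-\|u|_{[s,T]}\|^2$. If $u$ is optimal, the first change is nonnegative. If $u$ is minimal
and the first change is zero, the second is nonnegative.
\end{proof}

By (i), Problem (SLQ)$^0$ has a minimal pair at $(t,e_i)$ for each standard basis vector $e_i$. Let
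$\Phi_t$ and $U_t$ be the matrix processes on $[t,T]$ whose columns are these states and controls.
By the linearity of \eqref{minimal}, the minimal pair at $(t,x)$ is $(\Phi_tx,U_tx)$. We now extend
this to random initial states.

\begin{proposition}\label{prop:markov}
Assume {\rm(A1)--(A2)} and that Problem {\rm(SLQ)} is open-loop solvable. Then $(\Phi_t,U_t)$ is
independent of $\cF_t$, and for every $\xi\in L^2_{\cF_t}$ the minimal pair of Problem
{\rm(SLQ)}$^0$ at $(t,\xi)$ is $(\Phi_t\xi,U_t\xi)$.
\end{proposition}

\begin{proof}
Let $\bF^t=\{\cF^t_s\}_{s\ge t}$ be the augmented filtration of $W(\cdot)-W(t)$, which is
independent of $\cF_t$. Let $\cV\subset\cU[t,T]$ be the closed subspace of $\bF^t$-progressive
controls. Simple processes are dense and $\cF_s=\cF_t\vee\cF_s^t$, so the products $hw$, with
$h\in L^2(\Omega,\cF_t;\R)$ and $w\in\cV$, span a dense subspace of $\cU[t,T]$. Take an orthonormal
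basis $h_0=1,h_1,\dots$ of $L^2(\Omega,\cF_t;\R)$. Every initial state and control then have
orthogonal expansions
\[
\xi=\sum_kh_kx_k,\qquad u=\sum_kh_kw_k,\qquad x_k\in\R^n,\quad w_k\in\cV,
\]
and
\begin{equation}\label{split}
J^0(t,\xi;u)=\sum_kJ^0(t,x_k;w_k),\qquad \|u\|^2=\sum_k\|w_k\|^2 .
\end{equation}
Indeed, for finite sums the homogeneous state is $\sum_kh_kX_k$, where $X_k$ is the state of $w_k$
from $(t,x_k)$. Since the coefficients are deterministic, $X_k$ is $\bF^t$-adapted. Since the weights
are deterministic, independence and $\E[h_jh_k]=\delta_{jk}$ give \eqref{split}. Infinite sums follow
by continuity.

First let $\xi=x$ be deterministic, so that $x_k=0$ for $k\ge1$. We have $J^0(t,0;w_k)\ge0$ because
$M_t\ge0$. So deleting the terms with $k\ge1$ does not raise the cost, and it lowers the norm unless
they all vanish. Hence $U_tx\in\cV$, which proves the independence.

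For general $\xi$, independence shows that $U_t\xi=\sum_kh_kU_tx_k$ belongs to $\cU[t,T]$, and its
state is $\Phi_t\xi$. The choice $w_k=U_tx_k$ minimizes each term of the first sum in \eqref{split}.
Among all choices that do so, it minimizes each term of the second. So $U_t\xi$ is minimal.
\end{proof}

\section{Weak Closed-Loop Solvability}\label{sec:weak}

For an open-loop solvable problem, put $\bar\Phi_t(r)=\E\Phi_t(r)$ and $\bar U_t(r)=\E U_t(r)$. Then
$\bar U_t$ is square-integrable, $\bar\Phi_t$ is continuous, and $\bar\Phi_t(t)=I$. Hence
\[
\tau(t)=\inf\{r\in[t,T]:\det\bar\Phi_t(r)=0\}\qquad(\inf\emptyset=T)
\]
satisfies $\tau(t)>t$.

Let $(X,u)$ be a minimal pair of Problem (SLQ)$^0$ at $(t,\xi)$, and let $t\le s<T$. By
Lemma~\ref{lem:bellman}(ii) and Proposition~\ref{prop:markov}, the pair equals
$(\Phi_sX(s),U_sX(s))$ on $[s,T]$, and therefore
\begin{equation}\label{conditional}
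\E[X(r)\mid\cF_s]=\bar\Phi_s(r)X(s),\qquad \E[u(r)\mid\cF_s]=\bar U_s(r)X(s).
\end{equation}
The first identity holds for all $r\in[s,T]$ and the second for almost all. The next two results
both come from \eqref{conditional}.

\begin{lemma}\label{lem:gain}
Assume {\rm(A1)--(A2)} and that Problem {\rm(SLQ)} is open-loop solvable. Then $[0,T)$ is a disjoint
union of at most countably many intervals $[a,\tau(a))$, $a\in\cT$, on each of which $\tau$ is
constant. There is a measurable $\Theta^*:[0,T)\to\R^{m\times n}$ such that, for every $s\in[0,T)$,
\begin{equation}\label{gain}
\Theta^*=\bar U_s\bar\Phi_s^{-1}\quad\text{a.e. on }[s,\tau(s)).
\end{equation}
In particular, $\Theta^*\in L^2(s,s')$ whenever $s<s'<\tau(s)$.
\end{lemma}

\begin{proof}
Apply \eqref{conditional} to the columns of $(\Phi_t,U_t)$ and take expectations:
\[
\bar\Phi_t(r)=\bar\Phi_s(r)\bar\Phi_t(s),\qquad \bar U_t(r)=\bar U_s(r)\bar\Phi_t(s).
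\]
For $s\in[t,\tau(t))$ the factor $\bar\Phi_t(s)$ is invertible, so
\begin{equation}\label{consistent}
\tau(s)=\tau(t),\qquad
\bar U_s\bar\Phi_s^{-1}=\bar U_t\bar\Phi_t^{-1}\quad\text{a.e. on }[s,\tau(s)).
\end{equation}
Let $a$ be the infimum of a nonempty level set $\{t:\tau(t)=\theta\}$. This set is contained in
$[a,\theta)$ and meets $[a,\tau(a))$. By \eqref{consistent}, $\tau(a)=\theta$ and the set equals
$[a,\tau(a))$. The level sets are thus disjoint intervals of positive length, so there are at most
countably many. Define $\Theta^*=\bar U_a\bar\Phi_a^{-1}$ on each. Then \eqref{gain} follows from
\eqref{consistent}.
\end{proof}

The gain was defined through means, but it also governs the controls themselves.

\begin{proposition}\label{prop:feedback}
Under the assumptions of Lemma~\ref{lem:gain}, every minimal pair $(X,u)$ of Problem
{\rm(SLQ)}$^0$, at any $(t,\xi)$ with $\xi\in L^2_{\cF_t}$, satisfies $u=\Theta^*X$.
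\end{proposition}

\begin{proof}
Put $Z=u-\Theta^*X$. For a.e.\ $r$, the vector $Z(r)$ is square-integrable and $\cF_r$-measurable.
For each $s\in[t,T)$, \eqref{conditional} and \eqref{gain} give
\[
\E[Z(r)\mid\cF_s]=\big[\bar U_s(r)-\Theta^*(r)\bar\Phi_s(r)\big]X(s)=0
\quad\text{for a.e. }r\in[s,\tau(s)).
\]
Discard the exceptional null sets for all rational $s$, and also the countable set $\cT\cup\{t\}$.
Each remaining $r\in[t,T)$ lies in some $(a,\tau(a))$ with $a\in\cT$, so $\E[Z(r)\mid\cF_s]=0$ for
all rational $s\in(\max\{a,t\},r)$. These $\sigma$-fields generate $\cF_r$, because $W$ is
continuous. Letting $s\uparrow r$, martingale convergence gives $Z(r)=0$ a.s.
\end{proof}

Let $(\hat X,\hat u)$ be the minimal pair of Problem (SLQ) at $(0,0)$, and set
\begin{equation}\label{offset}
v^*=\hat u-\Theta^*\hat X .
\end{equation}
We come to the main result.

\begin{theorem}\label{thm:main}
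Assume {\rm(A1)--(A2)}. If Problem {\rm(SLQ)} is open-loop solvable, then on every $[t,T)$ the pair
$(\Theta^*,v^*)$ is a weak closed-loop optimal strategy in the sense of
Definition~\ref{def:weak}, and its outcomes are the minimal controls. It is square-integrable on
$[t,t']$ whenever $t<t'<\tau(t)$. Hence Problem {\rm(SLQ)} is open-loop solvable if and only if it is
weakly closed-loop solvable in that sense.
\end{theorem}

\begin{proof}
Let $(X^*,u^*)$ be the minimal pair at $(t,x)$. By Lemma~\ref{lem:bellman},
$(X^*-\hat X,u^*-\hat u)$ is minimal for Problem (SLQ)$^0$ at $(t,x-\hat X(t))$.
Proposition~\ref{prop:feedback} gives $u^*-\hat u=\Theta^*(X^*-\hat X)$, that is,
$u^*=\Theta^*X^*+v^*$.

Suppose that $u\in\cU[t,T]$ and its state $X$ from $(t,x)$ also satisfy $u=\Theta^*X+v^*$. Then
$Y=X-X^*$ solves
\[
dY=(A+B\Theta^*)Y\,ds+(C+D\Theta^*)Y\,dW,\qquad Y(t)=0 .
\]
By continuity there is a largest $s\in[t,T]$ such that $Y=0$ on $[t,s]$ almost surely. If $s<T$, then
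$\Theta^*\in L^2(s,s')$ for some $s'>s$, and Lemma~\ref{lem:sde} gives $Y=0$ on $[s,s']$, a
contradiction. So $X=X^*$ and $u=u^*$.

Square integrability on $[t,t']$ follows from Lemma~\ref{lem:gain}, \eqref{offset} and the inequality
\begin{equation}\label{product}
\E\int_t^{t'}|\Theta X|^2ds\le\int_t^{t'}|\Theta|^2ds\cdot\E\sup_{[t,t']}|X|^2 .
\end{equation}
Conversely, the outcomes of an optimal strategy are optimal controls by definition.
\end{proof}

This completes the proof of the equivalence. Next we identify $(\Theta^*,v^*)$ with the limit
considered in \cite{SWY}. The first step is the usual convergence proof for Tikhonov regularization
\cite{EHN}.

\begin{proposition}\label{prop:limit}
Assume {\rm(A1)--(A2)} and that Problem {\rm(SLQ)} is open-loop solvable. The pairs of
Theorem~\ref{thm:riccati} satisfy
\[
\lim_{\e\downarrow0}\E\int_t^{t'}\big(|\Theta_\e-\Theta^*|^2+|v_\e-v^*|^2\big)ds=0
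\qquad\text{whenever }0\le t<t'<\tau(t).
\]
In particular, $(\Theta_\e,v_\e)\to(\Theta^*,v^*)$ in measure on $[0,T)\times\Omega$.
\end{proposition}

\begin{proof}
Fix $(t,x)$. Let $(X^*,u^*)$ be the minimal pair, and let $u_\e=\Theta_\e X_\e+v_\e$ be the outcome
of $(\Theta_\e,v_\e)$. By \eqref{quadratic} and \eqref{minimal}, $(M_t+\e)u_\e=M_tu^*$, so
\[
u^*-u_\e=\e(M_t+\e)^{-1}u^* .
\]
The operators $\e(M_t+\e)^{-1}$ have norm at most one, and
$\|\e(M_t+\e)^{-1}M_tw\|\le\e\|w\|$. They therefore tend strongly to zero on the closure of the range
of $M_t$. This closure is $(\ker M_t)^\perp$ and contains $u^*$. Hence $u_\e\to u^*$, and
$\E\sup|X_\e-X^*|^2\to0$ by Lemma~\ref{lem:sde}.

Subtract the identity $u_\e=\Theta_\e X_\e+v_\e$ for $x=0$ from those for $x=e_1,\dots,e_n$, and take
expectations. This gives a matrix identity $\bar U^\e=\Theta_\e\bar\Phi^\e$. By the first step and
Lemma~\ref{lem:bellman}(i), $\bar U^\e\to\bar U_t$ in $L^2$ and $\bar\Phi^\e\to\bar\Phi_t$ uniformly.
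Since $\bar\Phi_t$ is continuous and invertible on $[t,t']$, the inverses exist for small $\e$ and
converge uniformly there. Thus $\Theta_\e\to\bar U_t\bar\Phi_t^{-1}=\Theta^*$ in $L^2(t,t')$. By
\eqref{product} and Theorem~\ref{thm:main},
\[
v_\e=u_\e-\Theta_\e X_\e\to u^*-\Theta^*X^*=v^*
\]
in mean square on $[t,t']$. By Lemma~\ref{lem:gain}, countably many such intervals cover $[0,T)$,
which gives convergence in measure.
\end{proof}

Finally, we decide when the original statement is correct.

\begin{theorem}\label{thm:criterion}
Assume {\rm(A1)--(A2)} and that Problem {\rm(SLQ)} is open-loop solvable. The following are
equivalent:
\begin{enumerate}[\rm(i)]
\item some weak closed-loop optimal strategy on $[0,T)$ is locally square-integrable on $[0,T)$;
\item $\sup_{0\le s\le T'}\|U_s\|<\infty$ for every $T'<T$;
\item $\tau(0)=T$.
\end{enumerate}
When they hold, $(\Theta^*,v^*)$ is locally square-integrable and optimal on every $[t,T)$, and it is
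the $L^2$ limit of $(\Theta_\e,v_\e)$ on every $[0,T']$ with $T'<T$. This is the conclusion of
{\rm\cite[Theorem 4.4]{SWY}}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:limit}, (iii) implies (i) and the final
assertion.

(i) $\Rightarrow$ (ii). Let $(\Theta,v)$ be such a strategy, and let $(Y,w)$ be the difference of its
closed-loop pairs from $(0,x)$ and $(0,0)$. The control $w=\Theta Y$ is linear in $x$, so
$\|w\|\le c|x|$ for a constant $c$. Also $\E Y(s)=\Psi(s)x$ for $s<T$, where
$\dot\Psi=(A+B\Theta)\Psi$ and $\Psi(0)=I$. By Lemma~\ref{lem:bellman}, $w|_{[s,T]}$ is optimal for
Problem (SLQ)$^0$ at $(s,Y(s))$. Hence, by Proposition~\ref{prop:markov},
\[
c|x|\ge\|U_sY(s)\|\ge\|U_s\E Y(s)\|=\|U_s\Psi(s)x\|,
\]
where the second inequality keeps only the term $k=0$ in \eqref{split}. Since $A+B\Theta$ is locally
integrable, $\Psi^{-1}$ exists and is continuous on $[0,T)$. This gives (ii).

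(ii) $\Rightarrow$ (iii). Suppose that $\theta=\tau(0)<T$. For every $s<\theta$ we have
$\tau(s)=\theta$, so $\bar\Phi_s(\theta)$ is singular. By (ii) and Lemma~\ref{lem:sde}, $\bar U_s$ is
bounded in $L^2$ and $\bar\Phi_s$ in the supremum norm, uniformly in $s<\theta$. Since $A\in L^1$ and
$B\in L^2$,
\[
\bar\Phi_s(\theta)=I+\int_s^\theta\big(A\bar\Phi_s+B\bar U_s\big)dr\to I
\qquad\text{as }s\uparrow\theta,
\]
a contradiction.
\end{proof}

\section{An Example}\label{sec:ex}

The partition in Lemma~\ref{lem:gain} can be infinite. The following example also shows that a pair
which is optimal on every $[t,T)$ may be forced to have infinitely many singularities.

\begin{example}
Let $n=m=1$ and $T=2$. Choose $0=c_0<d_0<c_1<d_1<\cdots$ tending to $1$. Put $d_{-1}=0$ and
$H=\bigcup_k[c_k,d_k)$, and consider
\[
dX(s)=\mathbf 1_H(s)u(s)\,ds,\qquad
J(t,x;u)=\E\int_t^2\mathbf 1_{[0,1)\setminus H}(s)|X(s)|^2ds .
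\]
For $t\ge1$ the cost vanishes, the minimal control is zero, and $\tau(t)=2$.

Let $t\in[d_{k-1},d_k)$ and $t_k=\max\{t,c_k\}$. The state cannot move before $t_k$, so the cost is
at least $(t_k-t)x^2$. Equality holds exactly when $X(d_j)=0$ for all $j\ge k$. This requires
$\int_{t_k}^{d_k}u\,ds=-x$. By the Cauchy--Schwarz inequality, the minimal control equals
$-x/(d_k-t_k)$ on $[t_k,d_k)$ and zero elsewhere. Thus the problem is open-loop solvable, and
\[
\bar U_t(s)=-\frac1{d_k-t_k},\qquad \bar\Phi_t(s)=\frac{d_k-s}{d_k-t_k},\qquad s\in[t_k,d_k).
\]
So $\tau(t)=d_k$, and the partition consists of the intervals $[d_{k-1},d_k)$ together with $[1,2)$.
Formulas \eqref{gain} and \eqref{offset} give
\[
\Theta^*(s)=-\sum_{k\ge0}\frac{\mathbf 1_{[c_k,d_k)}(s)}{d_k-s},\qquad v^*=0 .
\]
Any optimal strategy on $[c_k,2)$ must bring every initial state to zero at time $d_k$. As in
Example~\ref{ex:counter}, its gain cannot be integrable on $(c_k,d_k)$.
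\end{example}

\end{document}
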